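# A CONSTANT FACTOR APPROXIMATION FOR SINGLE SINK EDGE INSTALLATION WITH MINIMUM LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single sink *buy-at-bulk* network design in a metric when each pipe type has a minimum load that every installed pipe must carry. Demands are divisible, and the network must be acyclic, although it may visit a location more than once. We give a polynomial time constant factor approximation that meets all minimum loads exactly. It holds for any number of pipe types, provided that the cost of running a pipe at its minimum load does not decrease as that minimum grows. In particular, it covers cables that must be at least half full, when larger cables cost more. The solution is in general not a tree, and the best tree can cost $\Omega(n)$ times the optimum on $n$ points. In contrast, when the lower bounds are placed on the facilities of a $K$-level hierarchy, the best achievable ratio lies between $K^{1-\epsilon}$ and $O(K)$, unless P = NP.

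**Key words.** approximation algorithms, network design, buy-at-bulk, minimum utilization, facility location

**AMS subject classifications.** 68W25, 90B10

## 1. Introduction

A bulk rate usually comes with a condition. A carrier offers it only for shipments above a certain size, or a planner approves a large cable only if it will be well used. Buy-at-bulk network design leaves this condition out, since any pipe may be bought and left nearly empty. In this paper we ask what happens when the condition is enforced. The cost of a link is then no longer monotone in its load, and a large pipe cannot be used until enough demand has been assembled by other means.

Salman et al. [15] introduced the single sink buy-at-bulk problem. Guha, Meyerson, and Munagala [10] gave the first constant factor approximation, and the constant was later reduced [11, 9]. Goel and Post [7] showed that one tree is a constant approximation for all nondecreasing concave costs at once. Recent work gives a constant factor when sinks must be opened at a cost [17], and a logarithmic factor for nonuniform costs and many commodities [5]. All of these results require the cost of a link to be nondecreasing in its load.

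Lower bounds appear twice in [10]. The first is in the Access Network Design problem of Andrews and Zhang [4], where cables are used up to a minimum fraction of their capacity. There the prices are assumed to make a lightly loaded cable uneconomical, so the minimum need not be imposed. The second is in *load balanced facility location*, introduced in [10] and by Karger and Minkoff [12], which is used to collect enough demand for the next pipe type. That application tolerates missing the lower bound by a constant factor. We treat both kinds of lower bound as hard constraints. Our contributions are the following.

- We give a constant factor approximation for single sink buy-at-bulk with minimum loads, for divisible demands and acyclic networks (Theorem 4.6). The catalog of pipes must be *monotone*: a type with a larger minimum load costs at least as much to run at its minimum. The classical problem is the case where all minimum loads are zero. To our knowledge, no approximation guarantee was known with positive minimum loads.
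- For cables whose price is nondecreasing in their capacity, each of which must be filled to a fraction $\theta<1$, we obtain the ratio $O(1/(1-\theta))$ in the same model (Theorem 5.1).
- We show that independence of the number of layers fails when the bounds are attached to facilities. The $K$-level load balanced facility location problem has an $O(K)$ approximation and is NP-hard to approximate within $K^{1-\epsilon}$ (Theorem 7.1). Without lower bounds it has a 3-approximation for every $K$ [1].

Our constants are large, and we have not tried to optimize them.

**Solution technique.** Demand that has already been collected can serve as *ballast*: it travels out to a small demand and returns with it. So it suffices to assemble one large pile. We show that the optimum is, up to a constant, the classical optimum plus the cost of a shortest path that describes where this pile grows (*Structure Theorem*). The main difficulty is that the pile grows in many stages, and each stage might cost as much as the entire classical optimum. We choose the demand for different stages from well separated clusters, and prove that buy-at-bulk costs are nearly additive over such clusters.

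**Related results.** Single level facility location with exact lower bounds has constant approximations [16, 2, 14]. Krumke and Thielen [13] study flows with minimum quantities on the arcs of a general directed graph, and prove strong hardness results. We borrow the pruning of pipe types from [10], the decomposition of a concave function into rent-or-buy functions from [6], a sampling estimate from [11], and tour partitioning from [3]. Choosing stages by a shortest path recalls the minimum latency algorithm of Goemans and Kleinberg [8].

**Organization of the paper.** Section 2 defines the problem. Section 3 proves the Structure Theorem, and section 4 presents the BALLAST algorithm. Section 5 applies it to cables. The additivity theorem is proved in section 6. Section 7 treats lower bounds at facilities, and section 8 lists open questions.

## 2. Definitions and preliminaries

We are given a finite metric $(V,\ell)$, a sink $s\in V$, and demands $d(v)\ge0$ with total $D$. Pipe type $i\in\{1,\dots,K\}$ has a fixed cost $\sigma_i$, an incremental cost $\delta_i$, and a minimum load $L_i$. All data are nonnegative rationals, and some demand lies away from $s$.

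DEFINITION 2.1. *A* network *is a directed acyclic graph whose nodes, called* junctions, *are placed at points of $V$. Several junctions may share a point. The network carries a splittable flow that takes each demand $d(v)$ from a junction at $v$ to a common junction at $s$. Arcs between junctions at the same point are free. Every other arc is a* pipe *of some type $i$, and its load $x>0$ must satisfy $x\ge L_i$. A pipe from $u$ to $v$ costs $\ell(u,v)(\sigma_i+\delta_ix)$. The goal is to minimize the total cost.*

Acyclicity ensures that minimum loads are met by real demand. Without it, any pipe could be filled with a fictitious circulation.

Equivalently, a network is a sequence of *shipments*. Each shipment moves part of the stock currently at one point to another point through a pipe, and at the end all stock is at $s$. A topological order turns a network into such a sequence, and one junction per point and time step gives the converse. Stock may pass through $s$ like any other point.

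DEFINITION 2.2. *The* minimum charge *of type $i$ is $\kappa_i=\sigma_i+\delta_iL_i$. The catalog is* monotone *if the types can be numbered so that $L_1\le\dots\le L_K$ and $\kappa_1\le\dots\le\kappa_K$.*

The classical problem always has an optimal tree [4]. This fails as soon as there are minimum loads.

LEMMA 2.3. *Even with one pipe type, the best network in which every junction has at most one outgoing arc can cost $\Omega(|V|)$ times the optimum.*

*Proof.* Let all distances be 1, and let $(\sigma_1,\delta_1,L_1)=(0,1,2)$. Besides $s$, there are $n$ points of demand 1 and one point of demand 2. Moving the large demand to $s$ and fetching the others by round trips costs $5n+2$.

In a tree, a pipe with no pipe upstream carries the demand of a single point, which must be the large demand. So all pipes lie on the path of that demand. The $j$th unit demand to join this path leaves its point in a pipe of load $j+2$, and the cost is at least $n^2/2$. □

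For a vector $\nu\ge0$ on $V$, write $|\nu|=\sum_v\nu(v)$. Its *haul* to a point $z$ is
$$H(\nu,z)=\sum_v\nu(v)\ell(v,z).$$
For $m\le D$, let $N(z,m)\le d$ consist of the $m$ units of demand nearest to $z$, with ties broken in a fixed order. Its *radius* is the largest distance from $z$ to its support, or zero if $m=0$. We abbreviate $H(N(z,m),z)$ to $H_z(m)$.

A *classical cost* is a concave nondecreasing function $f$ with $f(0)=0$; it may jump at zero. If a tree $T$ routes $\nu$ to $z$ with loads $x_e$, put $f(T)=\sum_e\ell(e)f(x_e)$. Let $B_f(\nu,z)$ be the minimum of $f(T)$. By concavity this is also the minimum over all flows [4]. Hence $B_f(\nu,z)$ is nondecreasing and subadditive in $\nu$.

THEOREM 2.4 (Goel and Post [7]). *There are an absolute constant $\gamma$ and a polynomial time algorithm that, given $\nu$ and $z$, finds a tree $T(\nu,z)$ such that $f(T(\nu,z))\le\gamma B_f(\nu,z)$ for every classical cost $f$.*

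The theorem is stated in [7] for integer demands, and it extends to rational demands by scaling.

## 3. Single sink buy-at-bulk with minimum loads

### 3.1. Roadmap

**Intuition.** Suppose that a pile of $L_k$ units is available at the root of a classical tree that uses types $1,\dots,k$. We can traverse the tree depth first, carrying just enough ballast down each edge to make its pipe legal. This costs a constant times the price of the tree, if every pipe is billed at least its minimum charge.

Assembling the pile can be far more expensive. Take a sink and two demands of $L/2$, with all distances 1, and the types $(\sigma,\delta,\text{minimum load})=(0,1,0)$ and $(0,1/L,L)$. Paying the minimum charge twice costs 2, but any legal network costs at least $L/2$.

We therefore grow the pile in stages. Stage $i$ carries it to a point $z_i$ and enlarges it to $L_i$ using types below $i$. The cost of a stage splits into a haul at rate $\delta_{i-1}$ and a classical buy-at-bulk cost. The hauls can be charged to the optimum through a geometric series.

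The classical costs are harder to sum. In [10] the types are pruned until the fixed costs grow geometrically. We cannot do this, because a type that is no cheaper than its successor may be the only affordable way to reach the successor's minimum load. Instead we use the following theorem, proved in section 6.

THEOREM 3.1. *Let $g$ be a piecewise linear classical cost. For $j$ in a finite set of integers, let $G_j\le d$ be supported within distance $r_j>0$ of a point $z_j$. Suppose that for $i>j$ the support of $G_i$ is at distance at least $24r_j$ from $z_j$. Then*
$$\sum_jB_g(G_j,z_j)\le12\gamma B_g(d,s)+81\gamma\sum_jg(|G_j|)\,r_j .$$

To obtain the separation, consider an early stage and a later one. If the later stage uses little demand near the early one, it can give that demand up. If it uses much demand there, the early stage can borrow a small and cheap part of it.

### 3.2. Constructing a chain

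DEFINITION 3.2. *A catalog is* regular *if $\delta_iL_i\le\sigma_i$ for all $i$, and for every $i\ge2$:*

1. *$\sigma_{i-1}\le\sigma_i$, $\delta_{i-1}>0$, and $\delta_i\le\delta_{i-1}/16$;*
2. *$L_i\ge16a_i$, where $a_i=\sigma_i/\delta_{i-1}$.*

We put $a_1=0$. Hauling $a_i$ units at rate $\delta_{i-1}$ costs exactly the fixed cost of type $i$. In a regular catalog,
$$L_{i-1}\le a_i\le L_i/16\qquad(i\ge2).\tag{1}$$

LEMMA 3.3. *A monotone catalog can be replaced in polynomial time by a regular one. Every network for the new catalog is feasible for the old one at no greater cost. Every network for the old catalog becomes feasible for the new one, after changing pipe types, at no more than 34 times its cost.*

*Proof.* First raise each fixed cost to $\kappa_i$. This at most doubles the price of a legal pipe. The fixed costs are now nondecreasing, and $\delta_iL_i\le\sigma_i$.

Next scan the types in order, keeping type 1. Keep a later type only if the last kept type has positive incremental cost, at least 16 times its own. A discarded type can be replaced by the last kept one. This does not increase the minimum load or the fixed cost, and it multiplies the incremental cost by at most 16.

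Finally, renumber the types and raise $L_i$ to $\max(L_i,16a_i)$ for $i\ge2$. Since $16\delta_ia_i\le\sigma_i$, the catalog is now regular. Suppose that a pipe of type $i$ and load $x$ has become illegal. Give it the largest type $j<i$ that is legal for $x$; type 1 is always legal. Type $j+1$ was legal for $x$ before this step, so $x<16\sigma_{j+1}/\delta_j$. Thus $\sigma_j+\delta_jx\le17\sigma_i$. The last two steps together multiply each price by at most 17. □

Until the end of section 4 the catalog is regular. Define the classical costs
$$g_k(x)=\min_{i\le k}(\sigma_i+\delta_ix)\quad(x>0),\qquad g_k(0)=0,$$
and let $R_k=B_{g_k}(d,s)$.

DEFINITION 3.4. *Let $L_k\le D$. A* chain of height $k$ *is a sequence of points $z_1,\dots,z_{k+1}$, possibly repeated, with $d(z_1)\ge L_1$ and $z_{k+1}=s$. Its cost is*
$$\sum_{i=1}^k\sigma_i\,\ell(z_i,z_{i+1})+\sum_{i=2}^k\delta_{i-1}H_{z_i}(L_i-a_i).$$
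*Let $C_k$ be the least cost of such a chain.*

A cheapest chain is a shortest path through $k$ copies of $V$. The chain pays for hauling only $L_i-a_i$ units to $z_i$. This shortfall is what lets us compare it with an arbitrary network, and the algorithm will make it up.

THEOREM 3.5 (Structure Theorem). *If there is a network of cost $A$ whose largest pipe type is $k$, then a chain of height $k$ exists and $R_k+C_k\le4A$.*

*Proof.* Projecting the flow to $V$ gives $R_k\le A$. Since the network is acyclic, its flow decomposes into paths from the demands to the sink. No load exceeds $D$, so $L_k\le D$. Append after the final junction a dummy pipe $e_0$ of type $k$, load $D$, and length zero.

Fix $i\le k$, and call a pipe *$i$-high* if its type is at least $i$. For a flow path through an $i$-high pipe $e$, its *approach* to $e$ is the maximal subpath immediately before $e$ that contains no $i$-high pipe. The approach is *recycled* if an $i$-high pipe precedes it on the path, and *fresh* otherwise. Let $A_i(e)$ be the sum of flow times length over all approaches to $e$.

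Approaches to different $i$-high pipes are disjoint parts of the flow paths, and they use only types below $i$. Hence $A_1(e)=0$. Moreover, a pipe of type $t$ contributes only for $i>t$, and $\sum_{i>t}\delta_{i-1}\le\frac{16}{15}\delta_t$. Therefore
$$\sum_{i=2}^k\ \sum_{e\ i\text{-high}}\delta_{i-1}A_i(e)\le\tfrac{16}{15}A.\tag{2}$$
Below we read $\delta_0A_1(e)$ as zero.

We now walk backward through the network. The state is a pair $(e,i)$ in which $e$ is $i$-high, and it starts at $(e_0,k)$.

*Case 1: the recycled approaches to $e$ carry more than $a_i$ units.* Take a shortest one, of length $\lambda$, and let $e'$ be the $i$-high pipe preceding it. Then $\sigma_i\lambda\le\delta_{i-1}A_i(e)$, because $\sigma_i=\delta_{i-1}a_i$ for $i\ge2$ and $\lambda=0$ for $i=1$. Thus
$$\sigma_i\,\ell(\operatorname{tail}e',\operatorname{tail}e)\le\operatorname{cost}(e')+\delta_{i-1}A_i(e).$$
Move to $(e',i)$.

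*Case 2: they carry at most $a_i$ units.* Let $z_i$ be the location of the tail of $e$. The fresh approaches bring at least $L_i-a_i$ units to $z_i$ from their original positions. If $i\ge2$, this gives $H_{z_i}(L_i-a_i)\le A_i(e)$, and we move to $(e,i-1)$. If $i=1$, these approaches have length zero, so $d(z_1)\ge L_1$, and we stop.

The walk moves strictly upstream in Case 1. So it terminates, enters each pipe at most once, and visits each state at most once. The moves made at index $i$ lead from $z_{i+1}$ to $z_i$. By the triangle inequality and (2), the chain costs at most $A+\frac{16}{15}A\le3A$. □

## 4. The BALLAST algorithm

The algorithm uses two subroutines. The first makes a classical tree legal, and the second extracts a cheap part of a demand vector.

LEMMA 4.1. *Let a tree $T$ route $\nu$ to $z$. Suppose that the stock at $z$ is at least $L_i$, and that the stock at every other point $v$ is at least $\nu(v)$. Then $\nu$ can be moved to $z$, with no other net change, by at most $2|V|$ legal shipments of total cost at most $4g_i(T)$.*

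*Proof.* Ignore edges of load zero. Give an edge of load $x$ the smallest type $t\le i$ attaining $g_i(x)$. Since the slopes $\delta_t$ decrease, $t$ is nondecreasing in $x$. So types, and hence minimum loads, do not increase away from $z$.

Traverse $T$ depth first. On an edge of type $t$ and load $x$, ship $L_t$ units down, process the edges below, and ship $L_t+x$ units up. Shipments of size zero are omitted. The ballast brought down suffices for each edge below. The price per unit length is at most $2\sigma_t+2\delta_tL_t+\delta_tx\le4g_i(x)$. □

LEMMA 4.2. *Let $g$ be a classical cost, let a tree $T$ route $\nu$ to some root, and let $\nu$ be supported within distance $r$ of $z$. For $0<m\le|\nu|$, we can find in polynomial time a vector $\nu'\le\nu$ with $|\nu'|=m$ and*
$$B_g(\nu',z)\le\frac{8m}{|\nu|}\,g(T)+g(m)\,r.$$

*Proof.* If one point holds $m$ units, take them. Otherwise list the demand in depth first order and cut off $q=\lfloor|\nu|/m\rfloor$ consecutive blocks of size $m$. Here $|\nu|/2m\le q\le|V|$.

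Route each block along $T$ to its lowest common ancestor. An edge is used only by blocks that lie partly below it and partly elsewhere, and there are at most two of these. So the cheapest block $\nu'$ is routed to its ancestor $w$ at a cost $b\le2g(T)/q$.

Let $\lambda$ be the distance from $w$ to the support of $\nu'$. Since $g(x)\ge xg(m)/m$ for $x\le m$, we have $b\ge g(m)\lambda$. Sending the block from $w$ to $z$ therefore costs at most $g(m)(\lambda+r)\le b+g(m)r$. □

---

**Algorithm BALLAST**

If no point has demand at least $L_1$, report infeasibility. Otherwise run the following steps for every $k$ with $L_k\le D$, and return the cheapest result. Write $g=g_k$.

(i) *Chain.* Compute a cheapest chain $z_1,\dots,z_{k+1}$ of height $k$.

(ii) *Candidates.* For $2\le j<k$, let $N_j=N(z_j,L_j+7a_j)$, and let $\rho_j$ be its radius. Let $J$ be the set of these indices with $\rho_j>0$.

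(iii) *Separation.* Process each $j\in J$ in decreasing order.

- Call $j$ *dense* if, for some $i>j$ in $J$, the current vector $G_i$ has more than $3\cdot2^{i-j}L_j$ units within distance $24\rho_j$ of $z_j$. Fix one such $i$ as the *donor* of $j$.
- Put $r_j=\rho_j/24$ if $j$ is dense, and $r_j=\rho_j$ otherwise. Let $G_j$ be the part of $N_j$ within distance $r_j$ of $z_j$.
- From every $G_i$ with $i>j$, delete the demand at distance less than $24r_j$ from $z_j$.

(iv) *Selection.* For $j\in J$, let $X_j$ consist of $\min(L_j,|G_j|)$ units of the final $G_j$. If $j$ is dense with donor $i$, complete it as follows. Apply Lemma 4.2 with $z=z_j$ and $m=L_j$ to the part of the final $G_i$ within distance $24\rho_j$ of $z_j$, routed along $T(G_i,z_i)$. Add enough of the resulting block to make $|X_j|=L_j$. For every other $j\le k$ put $X_j=N(z_j,L_j)$, and put $X_{k+1}=d$.

(v) *Shipping.* A vector $p$ records the origins of the demand in the pile. Start with $p=X_1$, which lies at $z_1$. For $i=1,\dots,k$:

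- Ship the whole pile from $z_i$ to $z_{i+1}$ in a pipe of type $i$.
- Use Lemma 4.1 to collect $(X_{i+1}-p)^+$ along $T(X_{i+1},z_{i+1})$.
- Replace $p$ by the coordinatewise maximum of $p$ and $X_{i+1}$.

---

### 4.1. Analysis

Fix $k$, and write $R=R_k$ and $C=C_k$. By (1), $|N_j|\le\frac32L_j\le D$, so step (ii) is well defined. Unless stated otherwise, $G_j$ denotes the final vector.

LEMMA 4.3. *For every $j\le k$ we have $X_j\le d$ and $|X_j|=L_j$. If $j$ is dense with donor $i$, then $G_i$ has at least $2^{i-j}L_j$ units within distance $24\rho_j$ of $z_j$. For $j\in J$ we have $H(X_j,z_j)\le576\,H(N_j,z_j)$.*

*Proof.* Processing $j$ deletes at most $3\cdot2^{i-j}L_j$ units from $G_i$. If $j$ is not dense, this holds by definition. If $j$ is dense, the deleted demand is strictly closer to $z_j$ than $\rho_j$, so it amounts to at most $|N_j|\le\frac32L_j$. By (1), the total deleted from $G_i$ is at most
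$$\sum_{j<i}3\cdot2^{i-j}L_j\le6L_{i-1}\sum_{t\ge0}8^{-t}\le7a_i.\tag{3}$$
In particular, $|G_j|\ge L_j$ whenever $j$ is not dense.

Now let $j$ be dense with donor $i$. Just before $j$ is processed, $G_i$ has more than $3\cdot2^{i-j}L_j$ units within distance $24\rho_j$ of $z_j$. Processing $j$ deletes at most $\frac34\cdot2^{i-j}L_j$ of them. All smaller indices together delete at most $\frac37\cdot2^{i-j}L_j$. At least $2^{i-j}L_j$ remain, so step (iv) can complete $X_j$. The supports of $G_i$ and $G_j$ are disjoint, and hence $X_j\le d$.

By (3) and $|N_j|=L_j+7a_j$, the amount taken from the donor is at most the amount of $N_j$ lying farther than $\rho_j/24$ from $z_j$. The donated demand lies within distance $24\rho_j$. This proves the bound on the haul for dense $j$. For the other $j\in J$ we have $X_j\le N_j$. □

LEMMA 4.4. *We have $\sum_{j\in J}\sigma_j\rho_j\le C$ and $\sum_{j\in J}\delta_{j-1}H(N_j,z_j)\le9C$.*

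*Proof.* Let $\rho'$ be the radius of $N(z_{j+1},2L_j)$. Since $|N_j|\le2L_j$, we have $\rho_j\le\ell(z_j,z_{j+1})+\rho'$. By (1), at least $a_{j+1}$ units of $N(z_{j+1},L_{j+1}-a_{j+1})$ lie at distance $\rho'$ or more from $z_{j+1}$. Therefore
$$\sigma_j\rho'\le\delta_ja_{j+1}\rho'\le\delta_jH_{z_{j+1}}(L_{j+1}-a_{j+1}).$$
Summing over $j$ gives the first bound. The second follows from it, because $H(N_j,z_j)\le H_{z_j}(L_j-a_j)+8a_j\rho_j$ and $\delta_{j-1}a_j=\sigma_j$. □

LEMMA 4.5. *We have*
$$\sum_{j=2}^k\big(B_g(X_j,z_j)+\delta_{j-1}H(X_j,z_j)\big)=O(R+C).$$

*Proof.* An index $j<k$ outside $J$ contributes zero, since $X_j$ lies at $z_j$. The hauls for $j\in J$ contribute $O(C)$ by Lemmas 4.3 and 4.4.

Step (iii) establishes the hypothesis of Theorem 3.1. Also $g(|G_j|)\le\sigma_j+2\delta_jL_j\le3\sigma_j$ and $r_j\le\rho_j$. Hence
$$\sum_{j\in J}B_g(G_j,z_j)\le12\gamma R+243\gamma C.$$
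By Lemmas 4.2 and 4.3, the block that $i$ donates to $j$ can be routed to $z_j$ at a cost, under $g$, of at most
$$8\gamma\,2^{j-i}B_g(G_i,z_i)+48\sigma_j\rho_j.$$
Since $\sum_{j<i}2^{j-i}\le1$, these costs also sum to $O(R+C)$. Subadditivity of $B_g$ now bounds all terms with $j\in J$.

It remains to consider $j=k\ge2$. Routing through $s$ gives
$$B_g(X_k,z_k)\le R+g(L_k)\ell(s,z_k)\le R+2C.$$
Write $X_k=N(z_k,L_k-a_k)+\nu$, where $|\nu|=a_k$. For $x\le a_k$ we have $g(x)\ge\min(\delta_{k-1}x,\sigma_k)=\delta_{k-1}x$. Thus $\delta_{k-1}H(\nu,s)\le B_g(\nu,s)\le R$, and
$$\delta_{k-1}H(X_k,z_k)\le\delta_{k-1}H_{z_k}(L_k-a_k)+R+\sigma_k\ell(s,z_k)\le R+C.\qquad\square$$

THEOREM 4.6. *For monotone catalogs, the problem of Definition 2.1 has a polynomial time constant factor approximation. The output meets every minimum load and has $O(K|V|)$ pipes.*

*Proof.* By Lemma 3.3 we may assume that the catalog is regular. By Theorem 3.5, a report of infeasibility is correct.

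Consider step (v). At the start of iteration $i$, the pile lies at $z_i$, and the stock outside the pile is $d-p$. By Lemma 4.3 and (1),
$$L_i\le|p|\le L_1+\dots+L_i\le2L_i.$$
So the shipment of the pile is legal and costs at most $3\sigma_i\ell(z_i,z_{i+1})$. These shipments cost at most $3C$ in total. Lemma 4.1 applies because $(X_{i+1}-p)^+\le d-p$. After the last iteration all demand is at $s$.

The last collection costs at most $4\gamma R$. For the others, the ordering of the fixed costs gives $g_i(x)\le g(x)+\delta_ix$. Apply Theorem 2.4 to $g$ and to the linear function $\delta_ix$. It shows that the collection in iteration $i<k$ costs at most
$$4\gamma\big(B_g(X_{i+1},z_{i+1})+\delta_iH(X_{i+1},z_{i+1})\big).$$
By Lemma 4.5 the total cost is $O(R_k+C_k)$. The algorithm tries every $k$, so Theorem 3.5 gives the ratio. For each $k$ it computes one shortest path and $O(K)$ trees, and it makes $O(|V|)$ shipments per iteration. □

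Together, Theorems 3.5 and 4.6 show that the optimum for a regular catalog is $\Theta(\min_k(R_k+C_k))$.

## 5. Cables with a minimum utilization

We now return to the capacitated form of the problem. A cable of type $i$ has capacity $u_i>0$ and price $c_i$ per unit length, and both sequences are nondecreasing. Networks are as in Definition 2.1, except that each pipe is a single cable whose load must lie in $[\theta u_i,u_i]$. Parallel cables are allowed. The Access Network Design problem [4] uses the fraction $\theta=1/2$, under restrictions on the prices that we do not need.

THEOREM 5.1. *For $0\le\theta<1$, this problem has a polynomial time $O(1/(1-\theta))$ approximation, with repeated identical shipments listed by their multiplicity.*

*Proof.* Define pipe types by $\sigma_i=c_i$, $\delta_i=c_i/u_i$, and $L_i=\theta u_i$. The minimum charges are $(1+\theta)c_i$, so this catalog is monotone. Every legal cable is a legal pipe of at most twice the price.

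Apply Theorem 4.6, and consider a shipment of type $i$ and size $x$. If $x\le u_i$, use one cable. Otherwise first send $\lfloor x/u_i\rfloor$ full cables. Then fetch the remainder by round trips from the destination, each leaving with $\theta u_i$ units and returning with at most $(1-\theta)u_i$ more. This takes at most $x/u_i+2\lceil1/(1-\theta)\rceil$ cables, while the pipe has price $c_i(1+x/u_i)$ per unit length. □

## 6. Separated clusters

We first prove Theorem 3.1 for Steiner trees. Let $\mathrm{St}(P)$ be the least length of a tree on points of $V$ that contains $P$.

LEMMA 6.1. *Let each $P_j$ be a nonempty set within distance $r_j>0$ of $z_j$. Suppose that $P_i$ is at distance at least $24r_j$ from $z_j$ whenever $i>j$. Then*
$$\sum_j\mathrm{St}(P_j\cup\{z_j\})\le4\,\mathrm{St}\Big(\{s\}\cup\bigcup_jP_j\Big)+27\sum_jr_j.$$

*Proof.* For distinct indices $a$ and $b$,
$$r_b\le r_a\quad\Longrightarrow\quad\ell(P_a,z_b)\ge22r_b.\tag{4}$$
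For $a>b$ this follows from the hypothesis. For $a<b$, a point of $P_b$ is at least $24r_a$ from $z_a$. Hence $z_b$ is at least $23r_a$ from $z_a$, and at least $22r_a$ from $P_a$.

View every edge of the complete graph on $V$ as a line segment. Process the indices in nondecreasing order of radius. Define the *region* $Q_a$ as the closed ball of radius $2r_a$ around $z_a$, together with all earlier regions that meet this ball. Any two regions are disjoint or nested.

We claim that $Q_a$ lies within distance $3r_a$ of $z_a$. If an earlier region $Q_b$ meets the ball, induction and (4) give $22r_b\le3r_a+3r_b$. Thus $Q_b$ has diameter at most $6r_b\le r_a$, which proves the claim.

Call the maximal earlier regions inside $Q_a$ its *children*. They are disjoint, and each region is a child of at most one other. Let $T$ be an optimal Steiner tree on $\{s\}\cup\bigcup_jP_j$. Let $T_a$ be the part of $T$ that lies in $Q_a$ and outside its children. The sets $T_a$ are disjoint.

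We connect the points $v\in P_a$ to $z_a$ one at a time. Walk from $v$ along the path of $T$ toward $s$, using the first applicable rule.

1. On meeting an earlier walk for $P_a$, stop.
2. On entering a child $Q_b$ that an earlier walk for $P_a$ entered, join that walk by a path of length at most $6r_b$, and stop.
3. On entering any other child $Q_b$, jump to the last point of the current path of $T$ in $Q_b$, and continue. The jump has length at most $6r_b$.
4. On reaching $s$, or a point at distance at least $2r_a$ from $z_a$, join $z_a$ by a path of length at most $3r_a$, and stop.

No part of $T_a$ is walked twice, and each child is jumped at most once. So the walks, including their jumps, have total length at most
$$\operatorname{length}(T_a)+6\sum_{b\text{ child of }a}r_b.$$

A walk that ends by rule 2 has length at least $19r_b$, by (4). A walk that reaches distance $2r_a$ from $z_a$ has length at least $r_a$. In both cases the final connection costs at most three times the walk. By rule 1, a connection from $s$ is made at most once. Hence
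$$\mathrm{St}(P_a\cup\{z_a\})\le4\operatorname{length}(T_a)+24\sum_{b\text{ child of }a}r_b+3r_a.$$
Summing over $a$ completes the proof. □

For $M>0$ let $h_M(x)=\min(1,x/M)$, and let $h_0$ be the indicator of $x>0$. To *sample* $\nu$, place at each point $v$ an independent Poisson number of marks with mean $\nu(v)/M$. Let $P$ be the set of marked points. For $M=0$, let $P$ be the support of $\nu$. The next lemma is the analysis of [11] in Poisson form.

LEMMA 6.2. *For every point $z$,*
$$\mathbf E[\mathrm{St}(P\cup\{z\})]\le B_{h_M}(\nu,z)\le3\,\mathbf E[\mathrm{St}(P\cup\{z\})].$$

*Proof.* The case $M=0$ is immediate, so let $M>0$. In an optimal tree, an edge of load $x$ has a mark below it with probability at most $h_M(x)$. These edges connect $P$ to $z$, which gives the first inequality.

For the second, route each demand to the nearest point of $P\cup\{z\}$, and then along an optimal Steiner tree. The second part costs at most $\mathrm{St}(P\cup\{z\})$. The first has expected cost at most
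$$\sum_v\frac{\nu(v)}M\,\mathbf E[\ell(v,P\cup\{z\})].$$
A Poisson variable $Y$ of mean $\lambda$ satisfies $\mathbf E[Y\phi(Y-1)]=\lambda\mathbf E[\phi(Y)]$. So this expression is the expected sum, over all marks, of the distance to the nearest other mark or to $z$. That sum is at most the length of a minimum spanning tree of the marks and $z$, rooted at $z$. This length is at most $2\,\mathrm{St}(P\cup\{z\})$. □

*Proof of Theorem 3.1.* The vectors $G_j$ have disjoint supports, so $G=\sum_jG_j\le d$. Fix $h=h_M$, sample $G$, and let $P_j$ be the set of marked points in the support of $G_j$. This set is nonempty with probability at most $h(|G_j|)$. Apply Lemma 6.1 to the nonempty sets, take expectations, and use Lemma 6.2:
$$\sum_jB_h(G_j,z_j)\le12B_h(d,s)+81\sum_jh(|G_j|)\,r_j.\tag{5}$$

On $[0,D]$ the function $g$ is a finite nonnegative combination $\sum_Mw_Mh_M$. An optimal tree for $g$ shows that $\sum_Mw_MB_{h_M}(d,s)\le B_g(d,s)$. The tree of Theorem 2.4 shows that $B_g(G_j,z_j)\le\gamma\sum_Mw_MB_{h_M}(G_j,z_j)$. Summing (5) with weights $w_M$ proves the theorem. □

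## 7. Load balanced facility location with many levels

In the *$K$-level load balanced facility location* problem, we are given unit clients and sets of facilities $F_1,\dots,F_K$ in a metric. Each facility has an opening cost and a lower bound. Every client must follow a path through one open facility of each level, in order. Every open facility must be used by at least as many clients as its lower bound. The goal is to minimize the opening cost plus the total length of the paths.

THEOREM 7.1. *This problem has a polynomial time $O(K)$ approximation. When $K$ is part of the input, it is NP-hard to approximate within $K^{1-\epsilon}$ for every fixed $\epsilon>0$, even with no opening costs.*

*Proof.* Li [14] gives a constant approximation for one level with arbitrary lower bounds. Run it separately for each level, with the clients at their original positions. By the triangle inequality, each of these instances has optimum at most that of the $K$-level instance. A client's path through its $K$ assigned facilities has length at most twice the sum of its distances to them. This gives the ratio $O(K)$.

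For hardness, take a 3SAT formula with $n$ variables and $m$ clauses, each on three distinct variables. Choose an integer $t\ge1$, and put $K=tm$ and $Q=4Kt$. Each variable has a pair of points at distance 1, one for each truth value. There is also a depot, and all other distances are $t$. Place $Q$ clients at the true point of each pair, and two clients at the depot.

The levels run through the list of clauses $t$ times. Every level has a facility at every point. The depot has lower bound zero. The three points that falsify a literal of the level's clause have lower bound $Q+1$, and all other points have lower bound $Q$.

Suppose the formula is satisfiable. Move each group of $Q$ clients to its value in a satisfying assignment, and leave it there. At each level, at most two occupied points need an extra client, and the depot's clients supply them. The cost is at most $nQ+2Kt\le(n+1)Q$.

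Suppose the formula is unsatisfiable and some solution costs less than $tQ/4$. Then fewer than $Q/4$ clients ever leave their initial pair or depot. At each level, every pair therefore holds between $3Q/4$ and $5Q/4$ clients, so exactly one of its facilities is used. This defines an assignment at each level. It satisfies that level's clause, because there are only $nQ+2$ clients.

The assignment must therefore change during each of the $t$ passes through the clauses. Each change moves at least $3Q/4$ clients a distance of 1. The cost is then at least $3tQ/4$, a contradiction.

The gap is thus at least $K/(4m(n+1))$. For a polynomially large $t$, it exceeds $K^{1-\epsilon}$. □

## 8. Conclusion

For monotone catalogs and divisible demands, hard minimum loads on pipes leave single sink buy-at-bulk approximable within a constant, although trees are no longer near-optimal. Hard lower bounds on the facilities of a hierarchy force the ratio to grow almost linearly with its depth.

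Our results leave two cases open. The first is that of arbitrary catalogs. With unit demands and the types $(1,0,0)$ and $(0,0,k)$, the problem is the $k$-MST problem, so the classical optimum no longer pays for any part of assembling the pile. The second is that of finding the best tree. Lemma 2.3 shows that an algorithm for it will need a lower bound different from Theorem 3.5.

## REFERENCES

[1] K. AARDAL, F. A. CHUDAK, AND D. B. SHMOYS, *A 3-approximation algorithm for the k-level uncapacitated facility location problem*, Inform. Process. Lett., 72 (1999).

[2] S. AHMADIAN AND C. SWAMY, *Improved approximation guarantees for lower-bounded facility location*, in Proceedings of WAOA, 2012.

[3] K. ALTINKEMER AND B. GAVISH, *Heuristics with constant error guarantees for the design of tree networks*, Management Sci., 34 (1988).

[4] M. ANDREWS AND L. ZHANG, *The access network design problem*, in Proceedings of FOCS, 1998, pp. 40–49.

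[5] I. GHOLAMI AND M. T. HAJIAGHAYI, *Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap*, arXiv:2611.06894, 2026.

[6] A. GOEL AND D. ESTRIN, *Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk*, in Proceedings of SODA, 2003, pp. 499–505.

[7] A. GOEL AND I. POST, *One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk*, Theory Comput., 8 (2012), pp. 351–368.

[8] M. GOEMANS AND J. KLEINBERG, *An improved approximation ratio for the minimum latency problem*, Math. Program., 82 (1998).

[9] F. GRANDONI AND T. ROTHVOSS, *Network design via core detouring for problems without a core*, in Proceedings of ICALP, 2010.

[10] S. GUHA, A. MEYERSON, AND K. MUNAGALA, *A constant factor approximation for the single sink edge installation problem*, SIAM J. Comput., 38 (2009).

[11] A. GUPTA, A. KUMAR, AND T. ROUGHGARDEN, *Simpler and better approximation algorithms for network design*, in Proceedings of STOC, 2003, pp. 365–372.

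[12] D. KARGER AND M. MINKOFF, *Building Steiner trees with incomplete global knowledge*, in Proceedings of FOCS, 2000, pp. 613–623.

[13] S. O. KRUMKE AND C. THIELEN, *Minimum cost flows with minimum quantities*, Inform. Process. Lett., 111 (2011).

[14] S. LI, *On facility location with general lower bounds*, in Proceedings of SODA, 2019; arXiv:1805.02244.

[15] F. S. SALMAN, J. CHERIYAN, R. RAVI, AND S. SUBRAMANIAN, *Buy-at-bulk network design: Approximating the single-sink edge installation problem*, in Proceedings of SODA, 1997, pp. 619–628.

[16] Z. SVITKINA, *Lower-bounded facility location*, ACM Trans. Algorithms, 6 (2010).

[17] J. ZHAO AND M. XIAO, *Constant-factor approximations for capacitated-cable facility location with multiple cable types*, arXiv:2612.12877, 2026.
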